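\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{Sharp rates for the LASSO when the measurement vectors have polynomial tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the LASSO for a $d$-sparse vector in $\R^n$, observed through $N$ random measurements with standard gaussian noise. The measurement vector satisfies a small ball property, and its coordinates have tails $O(s^{-p})$ for a fixed $p>2$. Put $\gamma=dn^{2/p}/N^2$, and suppose that $\gamma$ and the gaussian rate $d\log(en/d)/N$ are small. We show that, at any fixed confidence level, the squared prediction error of a well tuned LASSO is at most of the order of the gaussian rate plus $\gamma^{p/(p+2)}$. If the coordinates are iid and symmetric and $p>4$, the corresponding extra term for the squared estimation error is $\gamma^{p/(p+4)}(d/N)^{2/(p+4)}+\gamma$.

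Both terms are sharp. For entries with a Student distribution, whenever one of them dominates the gaussian rate, it bounds the error from below for all tuning parameters simultaneously. For such entries, $p>4$ and large $\gamma$, the LASSO misses most of the support. We also confirm the failure that Lecu\'e and Mendelson predicted for their spiky ensemble.
\end{abstract}

Let $X=(x_1,\ldots,x_n)$ be a random vector, let $A$ be the matrix whose rows are $N$ independent copies $X_1,\ldots,X_N$ of $X$, and let $\Gamma=N^{-1/2}A$. In the noisy version of Compressed Sensing, the data are $A$ and
$$
Y=At_0+\sigma\xi,
$$
where $t_0\in\R^n$ is an unknown $d$-sparse vector, $\sigma>0$, and $\xi$ is a standard gaussian vector in $\R^N$, independent of $A$. The role of basis pursuit is played by the LASSO \cite{Tib96},
\begin{equation}\label{eq:lasso}
\hat t_\lambda\in\argmin_{t\in\R^n}\Big(\frac12\norm{Y-At}_2^2+\sigma\lambda\norm{t}_1\Big),\qquad\lambda>0 .
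\end{equation}
Its prediction error is $\norm{\Gamma(\hat t_\lambda-t_0)}_2^2$ and its estimation error is $\norm{\hat t_\lambda-t_0}_2^2$.

Write $L=\log(en/d)$. If $X$ is a standard gaussian vector and $N\gtrsim dL$, a suitable $\lambda$ makes both errors $\lesssim\sigma^2dL/N$, which is the minimax rate (see \cite{BRT,RWY,BLT}). We call it the {\it gaussian rate}. Our question is what replaces it when $X$ has only finitely many moments.

\begin{Definition}
The vector $X$ has the small ball property, with constants $u,\beta>0$, if $P(|\inr{X,t}|\geq u\norm{t}_2)\geq\beta$ for all $t\in\R^n$. It has tails of order $p$, with constant $\kappa\geq1$, if $P(|x_j|>s)\leq(\kappa/s)^p$ for all $j$ and all $s>0$.
\end{Definition}

For least squares restricted to $d$-sparse vectors, tails are irrelevant. Its prediction error is $\lesssim\sigma^2dL/N$ for any matrix, and the small ball property transfers this to the estimation error (see \cite{RWY} and \cite[Corollary 2.5]{LM17}). The convex relaxations are known to behave as in the gaussian case if, in addition, the coordinates have about $\log n$ subgaussian moments \cite{LM17,LM18,BLT}.

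Lecu\'e and Mendelson \cite{LM14} showed that some assumption of this kind is needed for basis pursuit. They added rare large spikes to a matrix of random signs. The resulting entries have $p$ moments, and yet recovering $1$-sparse vectors takes roughly $n^{1/p}$ measurements. They left the LASSO open, and predicted that it would fail on the same matrices.

The usual analysis of the LASSO takes $\lambda$ larger than $\norm{A^\top\xi}_\infty$; see \cite{WW} for this approach under polynomial moment assumptions. With tails of order $p$, that norm can be as large as $(Nn)^{1/p}$. Even if a restricted eigenvalue condition is granted, the resulting bound contains the term $\sigma^2N^{2/p}\gamma$, where
$$
\gamma=\frac{d\,n^{2/p}}{N^2}.
$$
We show that this is not the true rate, and we find the true one. The best tuning parameter can be polynomially smaller than $\norm{A^\top\xi}_\infty$, so that the LASSO selects many spiky columns and uses them to fit part of the noise.

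From here on $0<\theta<1$ is fixed. Constants, including those hidden in $\lesssim$, depend only on $p,\kappa,\theta$ and, where relevant, on $u$ and $\beta$. The upper bounds apply to every minimizer in \eqref{eq:lasso}, for any given $\lambda$ in the range
\begin{equation}\label{eq:range}
c_0\max\big\{\sqrt{NL},\,n^{1/p}\big\}\leq\lambda\leq\frac{N}{c_0\sqrt d}.
\end{equation}
The first one allows dependent coordinates.

\vskip0.3cm
\noindent{\bf Theorem A.} {\it Let $p>2$, and let $X$ have the small ball property and tails of order $p$. There are constants $c_0,c_1$ such that, if $\lambda$ satisfies \eqref{eq:range}, then with probability at least $1-\theta$, for every $d$-sparse $t_0$,
$$
\norm{\Gamma(\hat t_\lambda-t_0)}_2^2+\norm{\hat t_\lambda-t_0}_2^2\leq c_1\sigma^2\Big(\frac{d\lambda^2}{N^2}+\frac{n}{\lambda^p}\Big).
$$}

As in \cite{LM14}, we call $\Gamma$ {\it generated by $x$} when the entries of $A$ are independent copies of $x$. For such matrices, the second term in the bound on the estimation error can be multiplied by $N/\lambda^2$.

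\vskip0.3cm
\noindent{\bf Theorem B.} {\it Let $p>4$, and let $\Gamma$ be generated by a symmetric random variable with variance one and tails of order $p$. There are constants $c_0,c_1$ such that, if $\lambda$ satisfies \eqref{eq:range}, then with probability at least $1-\theta$, for every $d$-sparse $t_0$,
$$
\norm{\hat t_\lambda-t_0}_2^2\leq c_1\sigma^2\Big(\frac{d\lambda^2}{N^2}+\frac{Nn}{\lambda^{p+2}}\Big).
$$}

Suppose that $N$ exceeds a large multiple of $\max\{dL,\sqrt d\,n^{1/p}\}$. Then one may take
$$
\lambda=c_0\max\Big\{\sqrt{NL},\Big(\frac{N^2n}{d}\Big)^{\frac1{p+2}}\Big\}
\quad\mbox{and}\quad
\lambda=c_0\max\Big\{\sqrt{NL},\,n^{\frac1p},\Big(\frac{N^3n}{d}\Big)^{\frac1{p+4}}\Big\}
$$
in Theorems A and B respectively. The first choice gives a prediction error $\lesssim\sigma^2(dL/N+\cP)$, and the second an estimation error $\lesssim\sigma^2(dL/N+\cE)$, where
$$
\cP=\gamma^{\frac{p}{p+2}},\qquad \cE=\gamma^{\frac{p}{p+4}}\Big(\frac dN\Big)^{\frac{2}{p+4}}+\gamma .
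$$
Our main result is that neither term can be improved. This holds for a natural class of distributions, which need not depend on $n$ or $N$.

\begin{Definition}
A random variable $x$ is $p$-regular if it is symmetric, has variance one and a density bounded by $\kappa$, and satisfies $(\kappa s)^{-p}\leq P(|x|>s)\leq(\kappa/s)^p$ for all $s\geq1$.
\end{Definition}

The normalized Student variable with $p$ degrees of freedom is an example. For $p>2$, a vector with iid $p$-regular coordinates satisfies the assumptions of Theorem A, by the Khintchine and Paley--Zygmund inequalities.

\vskip0.3cm
\noindent{\bf Theorem C.} {\it Let $p>2$ and let $\Gamma$ be generated by a $p$-regular random variable. There are constants $c_0,c_2>0$ with the following property. Assume that $N\geq c_0\max\{dL,\sqrt d\,n^{1/p}\}$, and fix $t_0$ with $d$ coordinates equal to $\sigma$ and the others equal to $0$.
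\begin{enumerate}
\item If $\cP\geq c_0dL/N$, then with probability at least $1-\theta$,
$$\inf_{\lambda>0}\norm{\Gamma(\hat t_\lambda-t_0)}_2^2\geq c_2\sigma^2\cP.$$
\item If $p>4$ and $\cE\geq c_0dL/N$, then with probability at least $1-\theta$,
$$\inf_{\lambda>0}\norm{\hat t_\lambda-t_0}_2^2\geq c_2\sigma^2\cE.$$
\end{enumerate}}

The infimum is inside the probability, so Theorem C covers cross-validation and every other way of choosing $\lambda$ from the data. The remaining range $N\lesssim\sqrt d\,n^{1/p}$ is much easier to treat.

\vskip0.3cm
\noindent{\bf Theorem D.} {\it Let $p>4$ and let $\Gamma$ be generated by a $p$-regular random variable. There are constants $c_0,c_3$ such that, if $N\geq c_0dL$, $\gamma\geq1$ and $S$ is a fixed set of $d$ coordinates, then with probability at least $1-\theta$, for every $Y\in\R^N$ and every $\lambda>0$, at most $c_3d/\gamma$ coordinates of $\hat t_\lambda$ in $S$ are nonzero.}
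\vskip0.3cm

In particular, if $d=1$ and $\gamma>c_3$, the LASSO never selects the right variable, however strong the signal is. The same short argument confirms the prediction of \cite{LM14} for the matrices constructed there (see the remark after the proof of Theorem D).

To illustrate, let $x$ be $p$-regular with $p>4$, and take $\sigma=1$, $t_0=e_1$ and $n=N^\alpha$ with $N$ large. The estimation error of the best LASSO goes through four phases:
$$
\inf_{\lambda>0}\norm{\hat t_\lambda-t_0}_2^2\quad
\begin{cases}
\ \lesssim (\log N)/N & \mbox{if } 0<\alpha\leq p/2-1,\\
\ \sim N^{-2(p+1-\alpha)/(p+4)} & \mbox{if } p/2-1<\alpha\leq 3p/4,\\
\ \sim N^{-2(p-\alpha)/p} & \mbox{if } 3p/4\leq\alpha<p,\\
\ \geq 1 & \mbox{if } \alpha>p.
\end{cases}
$$
In the two middle phases the best prediction error is $\sim N^{-2(p-\alpha)/(p+2)}$.

More generally, in the setting of Theorem C, the LASSO can be tuned to predict at the gaussian rate if and only if
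$$
n\lesssim dN^{p/2-1}L^{p/2+1}.
$$
For $d=1$ and $p=4$ this requires about $n/\log^3n$ measurements, while $\log n$ suffice for $\ell_0$-constrained least squares. For comparison, the obstruction found in \cite{LM14} for noiseless data occurs at roughly $n^{1/4}$ measurements.

Earlier lower bounds for the LASSO include \cite{ZWJ,PM}, where the design is built to be badly conditioned. In Theorem C the covariance is the identity, and a restricted eigenvalue condition holds (Lemma \ref{lem:RE}). We follow Bellec \cite{Bel18} in treating large $\lambda$ through the bias and small $\lambda$ through the noise. A general link between the failure of basis pursuit and unbounded risk of the LASSO appears in \cite{Bel25}. Our upper bounds are guided by the known fact that $\ell_1$-penalized shifts of single observations turn least squares into Huber regression (see \cite{SO,DM}). Here it is the spiky columns that supply the shifts.

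Let us point out the limits of these results. We do not know whether Theorem B holds for dependent coordinates or for $p\leq4$. Also, the lower bounds concern the estimator \eqref{eq:lasso}. Truncating the measurement vectors \cite{Wei} or normalizing the columns \cite{Oli,vdGM} gives different estimators, which can do better for a fixed target, although normalization does not restore uniform exact reconstruction \cite{Men17}.

\section{Proof of Theorem A}

By homogeneity we take $\sigma=1$ in all the proofs. Denote the entries of $A$ by $x_{ij}$, its columns by $a_j$, and the standard bases of $\R^n$ and $\R^N$ by $(e_j)$ and $(f_i)$. A set used as a subscript restricts a vector or a matrix to those coordinates or columns. Put
$$
h=\hat t_\lambda-t_0,\qquad r=Y-A\hat t_\lambda=\xi-Ah .
$$
Optimality means that $A^\top r/\lambda$ is a subgradient of $\norm{\cdot}_1$ at $\hat t_\lambda$. Hence $\norm{A^\top r}_\infty\leq\lambda$, and
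\begin{equation}\label{eq:kkt}
\inr{r,A(\hat t_\lambda-t)}\geq\lambda\big(\norm{\hat t_\lambda}_1-\norm{t}_1\big)\quad\mbox{for all }t\in\R^n .
\end{equation}

We say that an estimate holds {\it with high probability} if its probability of failure can be made smaller than any prescribed number by adjusting the constants. Each proof uses a bounded number of such estimates. The constant $c_0$ is always chosen last, and the constants $c,C,C_1,\ldots$ do not depend on it.

Set
$$
k=\frac{Nn}{\lambda^p},\qquad q=\Big\lceil\frac{8p}{p-2}\Big\rceil,\qquad\tau=\frac{\lambda}{8q},\qquad\kappa_1=2\kappa\norm{\xi_1}_{L_p}.
$$
Condition \eqref{eq:range} implies that $N\geq c_0^4dL$, $n\leq N^p$ and $k\leq c_0^{-p}N$. By independence, $P(|\xi_ix_{ij}|>s)\leq(\kappa_1/s)^p$. We start with an estimate of Fuk--Nagaev type (cf.\ \cite{Nag}).

\begin{Lemma}\label{lem:tail}
There are constants $C_0,C$ such that the following is true when $N\geq C_0$, $n\leq N^p$ and $\lambda\geq C_0\sqrt{NL}$. If $m\leq N$ and $y_1,\ldots,y_m$ are independent and symmetric, with $|y_i|\leq\tau$ and $P(|y_i|>s)\leq(\kappa_1/s)^p$ for all $s>0$, then
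$$
\E\Big(\Big|\sum_{i=1}^my_i\Big|-\frac\lambda4\Big)_+^2\leq C\lambda^2\,\frac dn .
$$
\end{Lemma}

\proof
Since $p>2$, $\E y_i^2\leq C$. Let $\tau_0=\lambda/(64L)$. By Bernstein's inequality, $|\sum_iy_i\ind_{\{|y_i|\leq\tau_0\}}|\leq\lambda/8$ outside an event of probability $2e^{-2L}$. As $L\leq1+p\log N$, the probability that at least $q$ of the $|y_i|$ exceed $\tau_0$ is at most
$$
\big(N(\kappa_1/\tau_0)^p\big)^q\leq\big(N^{1-p/2}L^{p/2}\big)^q\leq N^{-q(p-2)/4}\leq n^{-2}.
$$
If fewer than $q$ do, they contribute at most $q\tau=\lambda/8$. Thus $P(|\sum_iy_i|>\lambda/4)\leq3(d/n)^2$. Finally, $\E(\sum_iy_i)^4\leq C(N^2+N\tau^2)\leq C\lambda^4$, and the Cauchy--Schwarz inequality gives the claim.
\endproof

The spikes that matter are those in the set
$$
\Omega=\{(i,j):|\xi_ix_{ij}|>\tau\}.
$$
Let $J$ be the set of columns that meet $\Omega$. Given $\xi$, the pair $(i,j)$ is in $\Omega$ with probability at most $(\kappa|\xi_i|/\tau)^p$. By Markov's inequality, with high probability,
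\begin{equation}\label{eq:Omega}
\sum_{(i,j)\in\Omega}(1+\xi_i^4)\leq Ck .
\end{equation}

The next lemma is a restricted eigenvalue condition that puts no constraint on the coordinates in $J$. It relies on the small ball method \cite{KM,Men15}, in the form of \cite[Proposition 5.1]{Tro}: if $Z_1,\ldots,Z_m$ are iid and $P(|\inr{Z_1,t}|\geq u)\geq\beta'$ for every $t\in F$, then for $s>0$, with probability at least $1-e^{-s^2/2}$,
\begin{equation}\label{eq:sb}
\inf_{t\in F}\Big(\sum_{i=1}^m\inr{Z_i,t}^2\Big)^{1/2}\geq\frac u2(\beta'\sqrt m-s)-\frac2{\sqrt m}\E\sup_{t\in F}\sum_{i=1}^m\eps_i\inr{Z_i,t},
\end{equation}
where the $\eps_i$ are independent random signs.

\begin{Lemma}\label{lem:RE}
Under the assumptions of Theorem A there is $c_*\in(0,1)$, depending only on $u$ and $\beta$, such that with high probability,
$$
\norm{At}_2^2\geq c_*N\norm{t}_2^2\quad\mbox{whenever}\quad\norm{t_{J^c}}_1\leq c_*\frac N\lambda\norm{t}_2 .
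$$
\end{Lemma}

\proof
For $c_0$ large, $P(\norm{X}_\infty>\tau)\leq n(\kappa/\tau)^p\leq\beta/4$. Hence, with high probability, the set $G=\{i:|\xi_i|\leq1,\ \norm{X_i}_\infty\leq\tau\}$ has cardinality $m\geq N/4$, and $|J|\leq Ck$.

Condition on $G$ and on $(X_i,\xi_i)_{i\notin G}$. Rows in $G$ do not meet $\Omega$, so this fixes $J$. The vectors $(X_i)_{i\in G}$ are now iid, with the law of $X$ given $\norm{X}_\infty\leq\tau$. They have the small ball property with constants $u$ and $\beta/2$, and Lemma \ref{lem:tail} applies to each coordinate of $Z=\sum_{i\in G}\eps_iX_i$. Let $F$ be the set of unit vectors with $\norm{t_{J^c}}_1\leq c_*N/\lambda$. For $t\in F$,
$$
\inr{Z,t}\leq\norm{Z_J}_2+\frac\lambda4\norm{t_{J^c}}_1+\Big(\sum_{j=1}^n\big(|\inr{Z,e_j}|-\lambda/4\big)_+^2\Big)^{1/2}.
$$
Therefore
$$
\E\sup_{t\in F}\inr{Z,t}\leq C\sqrt{Nk}+\frac{c_*N}{4}+C\lambda\sqrt d\leq\Big(\frac{c_*}4+\frac C{c_0}\Big)N .
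$$
Apply \eqref{eq:sb} with $\beta'=\beta/2$ and $s=\beta\sqrt m/4$. If $c_*$ is small and $c_0$ is large, it gives $\inf_{t\in F}\norm{At}_2\geq u\beta\sqrt N/32\geq\sqrt{c_*N}$.
\endproof

Both upper bounds come from splitting the noise into three parts. The first is nearly a LASSO residual, the second is fitted by columns in $J$, and the third is small. Below, $\partial|s|$ is $\{\sgn s\}$ if $s\neq0$ and $[-1,1]$ if $s=0$.

\begin{Lemma}\label{lem:split}
Assume that the conclusion of Lemma \ref{lem:RE} holds. Let $T\subset J$ and $\xi=w+Ag+\eta$, where $g$ is supported on $T$. Let $\Delta\in\R^n$ satisfy
$$
\inr{a_j,w}-\Delta_j\in\lambda\,\partial|g_j|\quad(j\in T),\qquad|\inr{a_j,w}-\Delta_j|\leq\lambda/2\quad(j\notin T).
$$
Put $\varrho=(\norm{\Delta}_2+2\lambda\sqrt d)/N+\norm{\eta}_2/\sqrt N$. If $\varrho\leq c_*/2$, then for every $d$-sparse $t_0$,
$$
\norm{h-g}_2\leq2\varrho/c_*\quad\mbox{and}\quad\norm{A(h-g)}_2^2\leq4N\varrho^2/c_* .
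$$
\end{Lemma}

\proof
Let $\delta=h-g$, $z=A^\top w-\Delta$ and $t=t_0+g$. Since $r=w+\eta-A\delta$, \eqref{eq:kkt} gives
$$
\norm{A\delta}_2^2\leq\inr{\eta,A\delta}+\inr{\Delta,\delta}+\sum_{j=1}^n\big(z_j\delta_j-\lambda|t_j+\delta_j|+\lambda|t_j|\big).
$$
Off the support of $t_0$, the $j$-th summand is at most $0$ if $j\in T$, and at most $-\lambda|\delta_j|/2$ if $j\notin T$. On the support of $t_0$, the same bounds hold after adding $2\lambda|\delta_j|$. Hence
\begin{align*}
\frac12\norm{A\delta}_2^2+\frac\lambda2\norm{\delta_{T^c}}_1&\leq\big(\norm{\Delta}_2+2\lambda\sqrt d\big)\norm{\delta}_2+\frac12\norm{\eta}_2^2\\
&\leq N\varrho\max\{\norm{\delta}_2,\varrho\}.
\end{align*}
If $\norm{\delta}_2\geq\varrho$, then $\norm{\delta_{J^c}}_1\leq c_*(N/\lambda)\norm{\delta}_2$, and so $c_*N\norm{\delta}_2^2\leq2N\varrho\norm{\delta}_2$. In either case $\norm{\delta}_2\leq2\varrho/c_*$. Inserting this in the last display proves the second bound.
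\endproof

Let $\pi(s)$ denote the point of $[-\lambda/2,\lambda/2]$ that is nearest to $s$.

\vskip0.2cm
\noindent{\bf Proof of Theorem A.} Take $T=\emptyset$ and $g=0$. Let $w_i=0$ if row $i$ meets $\Omega$, and $w_i=\xi_i$ otherwise. Put $\eta=\xi-w$ and $\Delta_j=\inr{a_j,w}-\pi(\inr{a_j,w})$. By \eqref{eq:Omega}, $\norm{\eta}_2^2\leq Ck$. For each $j$, the variables $w_ix_{ij}$ satisfy the assumptions of Lemma \ref{lem:tail}; they are symmetric because $\xi_i$ is. Thus $\E\norm{\Delta}_2^2\leq Cd\lambda^2$, and with high probability
$$
\varrho^2\leq C\Big(\frac{d\lambda^2}{N^2}+\frac kN\Big)\leq\frac{C}{c_0^2}.
$$
For $c_0$ large, Lemma \ref{lem:split} applies and gives the theorem.
\endproof

\section{Proof of Theorem B}

In the previous proof, the noise in each row that meets $\Omega$ was simply discarded, at a cost of about $1/N$. A spike of height $\lambda$ can fit that noise with a coefficient of size $1/\lambda$, which costs only $1/\lambda^2$. To exploit this we need to know which spike of a row is used. When there are near ties this depends on the other rows, so we define $w$ by a fixed point equation.

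The small ball property holds by the Khintchine and Paley--Zygmund inequalities, so Lemmas \ref{lem:RE} and \ref{lem:split} are available. Let $B$ be obtained from $A$ by replacing the entries in $\Omega$ by $0$, and denote its columns by $b_j$. Let $T$ be the set of columns that meet $\Omega$ exactly once. For $j\in T$ write
$$
a_j=b_j+s_jf_{i(j)},\qquad\mbox{so that }\ |s_j\xi_{i(j)}|>\tau,
$$
and set $T_i=\{j\in T:i(j)=i\}$.

\begin{Lemma}\label{lem:B}
There is a constant $C_1$ such that, with high probability,
\begin{equation}\label{eq:B}
\norm{B_T}_{2\to2}\leq C_1\sqrt N\quad\mbox{and}\quad|s_j|\geq2C_1\sqrt N\ \mbox{ for all }j\in T.
\end{equation}
\end{Lemma}

\proof
We use the following case of Lata\l a's theorem \cite{Lat}: a matrix with at most $N$ rows and $N$ columns, whose entries are independent and centred with fourth moments at most $C$, has expected operator norm at most $C'\sqrt N$.

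Condition on $\xi$, on $\Omega$ and on the entries in $\Omega$. The entries of $B$ are then independent and symmetric. Each is either $0$ or a copy of $x$ conditioned on an upper bound for $|x|$, so its absolute moments are at most those of $x$. By \eqref{eq:Omega} we may assume that $|T|\leq N$. As $\E x^4\leq C$, the first claim follows.

If the second claim fails, there is $(i,j)\in\Omega$ with $|\xi_i|\geq s:=\tau/(2C_1\sqrt N)$. The expected number of such pairs is at most
$$
Nn(\kappa/\tau)^p\,\E|\xi_1|^p\ind_{\{|\xi_1|\geq s\}}\leq CnN^{1-p/2}e^{-s^2/4}\leq Ce^{L-s^2/4},
$$
because $N^{1-p/2}\leq1/d$. This is small, since $s^2\geq c\,c_0^2L$.
\endproof

For $z\in\R^T$, let $\omega_i(z)$ be the point nearest to $\xi_i$ in the interval
$$
I_i(z)=\{y\in\R:|s_jy+\pi(z_j)|\leq\lambda\ \mbox{ for all }j\in T_i\}.
$$
This interval contains $0$ in its interior, so $|\omega_i(z)|\leq|\xi_i|$. When $z$ is replaced by $z'$, its endpoints move by at most $\max_{j\in T_i}|z_j-z_j'|/|s_j|$. Hence
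\begin{equation}\label{eq:lip}
\norm{\omega(z)-\omega(z')}_2^2\leq\sum_{j\in T}\frac{(z_j-z_j')^2}{s_j^2}.
\end{equation}
On the event \eqref{eq:B}, the map $w\mapsto\omega(B_T^\top w)$ is therefore a contraction with constant $1/2$. Let $w$ be its fixed point, and put $w=0$ outside that event. Define
$$
\Delta_j=\begin{cases}\inr{b_j,w}-\pi(\inr{b_j,w})&\mbox{if }j\in T,\\ \inr{a_j,w}-\pi(\inr{b_j,w})&\mbox{if }j\notin T.\end{cases}
$$

\begin{Lemma}\label{lem:Delta}
With high probability, $\norm{\Delta}_2^2\leq C(d\lambda^2+N^2k/\lambda^2)$.
\end{Lemma}

\proof
Let $w^0=\omega(0)$ and $\phi(s)=(|s|-\lambda/2)_+^2$. The map $s\mapsto s-\pi(s)$ is $1$-Lipschitz, so
\begin{align}\label{eq:four}
\frac12\norm{\Delta}_2^2\leq{}&\sum_{j\in T}\phi(\inr{b_j,w^0})+\sum_{j\notin T}\phi(\inr{b_j,w})\nonumber\\
&+\sum_{j\notin T}\inr{a_j-b_j,w}^2+\norm{B_T^\top(w-w^0)}_2^2 .
\end{align}

Condition first on $\xi$ and on all the $|x_{ij}|$. This fixes $\Omega$, $T$ and $w^0$, and the signs of the entries remain independent and symmetric. The vector $w$ does not depend on the signs in the columns outside $T$. Since $|w_i|,|w_i^0|\leq|\xi_i|$ and $\phi$ is convex and even, the contraction principle bounds the conditional expectation of the first two sums by that of $\sum_{j=1}^n\phi(\inr{b_j,\xi})$. By Lemma \ref{lem:tail}, their total expectation is at most $Cd\lambda^2$.

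A column outside $T$ meets $\Omega$ either never or at least twice. Put $y=\xi_1x_{11}$. Averaging over the signs again, the expectation of the third sum is at most
$$
nN^2\,\E y^2\ind_{\{|y|>\tau\}}\,P(|y|>\tau)\leq CnN^2\lambda^{2-2p}=CNk\lambda^{2-p}\leq CNk/\lambda^2 .
$$

For the last term, on the event \eqref{eq:B} the contraction property and \eqref{eq:lip} give
$$
\norm{w-w^0}_2^2\leq4\norm{\omega(B_T^\top w^0)-\omega(0)}_2^2\leq\frac4{\tau^2}\sum_{j\in T}\xi_{i(j)}^2\inr{b_j,w^0}^2 .
$$
Under the conditioning used in Lemma \ref{lem:B}, $w^0$ is fixed and $\inr{b_j,w^0}^2$ has mean at most $\norm{\xi}_2^2$. By \eqref{eq:Omega} and Markov's inequality, $\norm{w-w^0}_2^2\leq CNk/\lambda^2$ with high probability. The last term of \eqref{eq:four} is then at most $CN^2k/\lambda^2$.
\endproof

\noindent{\bf Proof of Theorem B.} Work on the intersection of the events above. If $w_i\neq\xi_i$, then $w_i$ is the endpoint of $I_i(B_T^\top w)$ that lies between $0$ and $\xi_i$. So there is $j\in T_i$ with
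$$
s_jw_i+\pi(\inr{b_j,w})=\lambda\sgn(s_j\xi_i).
$$
Choose one such $j$ for each of these rows and set $g_j=(\xi_i-w_i)/s_j$, which has the sign of $s_j\xi_i$. Let all other coordinates of $g$ be $0$. For $j\in T$,
$$
\inr{a_j,w}-\Delta_j=s_jw_{i(j)}+\pi(\inr{b_j,w})\in\lambda\,\partial|g_j|,
$$
and for $j\notin T$, $|\inr{a_j,w}-\Delta_j|\leq\lambda/2$. Moreover, $\xi=w+Ag+\eta$ with $\eta=-Bg$. By \eqref{eq:Omega} and \eqref{eq:B},
$$
\norm{g}_2^2\leq\frac1{\tau^2}\sum_{(i,j)\in\Omega}\xi_i^4\leq\frac{Ck}{\lambda^2},\qquad\norm{\eta}_2^2\leq\frac{CNk}{\lambda^2}.
$$
With Lemma \ref{lem:Delta}, this yields $\varrho^2\leq C(d\lambda^2/N^2+k/\lambda^2)\leq C/c_0^2$. By Lemma \ref{lem:split}, $\norm{h}_2\leq\norm{g}_2+2\varrho/c_*$, as required.
\endproof

\section{Proof of Theorems C and D}

In this section $\Gamma$ is generated by a $p$-regular variable, $S$ is a fixed set of $d$ coordinates, and $t_0=\sum_{j\in S}e_j$. Put $v=At_0/\sqrt d$; its coordinates are iid and symmetric, with variance one. Taking $t=t_0$ in \eqref{eq:kkt} gives
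\begin{equation}\label{eq:basic}
\norm{Ah}_2^2+\lambda\norm{h_{S^c}}_1\leq\inr{\xi,Ah}+\lambda\sqrt d\norm{h}_2 .
\end{equation}

\subsection*{The prediction error}

We first show that a small $\lambda$ forces the LASSO to fit the noise in the spiky rows.

\begin{Lemma}\label{lem:fit}
Let $\Lambda\geq\max\{\sqrt N,n^{1/p}\}$, and assume that $Nn\Lambda^{-p}$ exceeds a large constant. With high probability, $\norm{Ah}_2^2\geq cNn\Lambda^{-p}$ for all $\lambda\leq\Lambda/2$.
\end{Lemma}

\proof
Let $j(i)$ be the position of the largest entry of $X_i$ in absolute value, let $\chi_i=\ind_{\{\norm{X_i}_\infty>\Lambda\}}$ and put $m=N\E\chi_1$. The lower bound on the tail gives $m\geq\kappa^{-p}Nn\Lambda^{-p}/2$. Define
$$
g=\sum_{i=1}^Ng^{(i)},\qquad g^{(i)}=\frac{\chi_i\sgn\xi_i}{x_{ij(i)}}\,e_{j(i)} .
$$
Then $(Ag)_i=\chi_i\sgn\xi_i+\eta_i$, where $\eta_i=\sum_{l\neq i}\inr{X_i,g^{(l)}}$. The $g^{(l)}$ are independent and symmetric, and $X_i$ is isotropic. Hence $\E\norm{\eta}_2^2\leq Nm/\Lambda^2\leq m$, and $\E\norm{Ag}_2^2\leq4m$. Two terms $\xi_i\inr{X_i,g^{(l)}}$ with different sets $\{i,l\}$ are orthogonal in $L_2$, because of the signs of $\xi$. So $\E\inr{\xi,\eta}^2\leq2Nm/\Lambda^2\leq2m$.

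If $\lambda\leq\Lambda/2$, then $\inr{Ag,r}\leq\lambda\norm{g}_1\leq\frac12\sum_i\chi_i$, and therefore
$$
\inr{Ag,Ah}=\inr{Ag,\xi-r}\geq\sum_{i=1}^N\chi_i\Big(|\xi_i|-\frac12\Big)+\inr{\xi,\eta}.
$$
The sum has mean at least $0.29m$ and variance at most $m$. With high probability, the right-hand side is at least $m/4$ and $\norm{Ag}_2^2\leq Cm$. Neither event depends on $\lambda$, and the Cauchy--Schwarz inequality completes the proof.
\endproof

\noindent{\bf Proof of Theorem C, part 1.} Let $\Lambda=(N^2n/d)^{1/(p+2)}$, so that $\cP=n\Lambda^{-p}=d\Lambda^2/N^2$. If $c_0$ is large, then $\cP$ is small, $\Lambda^2\geq c_0NL$ and $N\cP\geq c_0$. Lemma \ref{lem:fit} thus settles the case $\lambda\leq\Lambda/2$.

Lemma \ref{lem:RE} also applies, with $\Lambda$ in place of $\lambda$. So, with high probability, $\norm{At}_2^2\geq c_*N\norm{t}_2^2$ whenever $\norm{t}_1\leq3\sqrt d\norm{t}_2$. We may also assume that $\norm{\xi}_2\leq2\sqrt N$ and $\norm{v}_2+|\inr{v,\xi}|\leq C\sqrt N$.

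Let $\lambda>\Lambda/2$. If $\norm{h}_2\leq1/2$, then $\hat t_\lambda$ is positive on $S$, so
$$
\lambda\sqrt d=\inr{v,r}\leq C\sqrt N\,(1+\norm{Ah}_2).
$$
As $\lambda\sqrt{d/N}\geq\sqrt{N\cP}/2$ is large, $\norm{Ah}_2^2\geq cN\cP$.

Now suppose that $\norm{h}_2>1/2$. We may assume that $\norm{Ah}_2\leq\sqrt{N\cP}/8$. Then $\inr{\xi,Ah}/\lambda\leq\sqrt d/2$, and \eqref{eq:basic} gives $\norm{h}_1\leq3\sqrt d\norm{h}_2$. Hence $\norm{Ah}_2^2\geq c_*N/4\geq c_*N\cP/4$.
\endproof

\subsection*{A ball in the convex hull of the columns}

From now on $p>4$. Let $\rho$ be the largest radius for which $\rho B_2^N$ is contained in ${\rm absconv}(a_j:j\notin S)$. Equivalently, $1/\rho$ is the Euclidean radius of the polar body
$$
K=\{w\in\R^N:|\inr{a_j,w}|\leq1\ \mbox{ for all }j\notin S\}.
$$
The idea of bounding $\rho$ by selecting one spike in each row comes from \cite{LM14}.

\begin{Lemma}\label{lem:ball}
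If $N\geq C_0dL$ and $n^{2/p}\geq C_0NL$ for a large constant $C_0$, then with high probability $\rho\geq cn^{1/p}/\sqrt N$.
\end{Lemma}

\proof
Put $R=n^{1/p}$. The assumptions imply $n\geq C_0^2N^2$, and hence $L\geq\log N$ and $n-d\geq n/2$. Let $M_i=\max_{j\notin S}|x_{ij}|$, attained at $j(i)$. The $j(i)$ are independent and uniform in $S^c$, so they are distinct with probability at least $1-N^2/n$. For $0<s\leq R$ we have $P(M_i\leq R/s)\leq\exp(-(s/\kappa)^p/2)$. Thus, with high probability,
$$
\min_iM_i\geq\frac{R}{\kappa(4\log N)^{1/p}}\quad\mbox{and}\quad\sum_{i=1}^NM_i^{-2}\leq\frac{CN}{R^2}.
$$
For the second bound we used the first one and $\E(R/M_i)^2\ind_{\{M_i\geq1\}}\leq C$.

Let $D$ be the $N\times N$ matrix with zero diagonal and entries $D_{li}=x_{ij(l)}$ for $i\neq l$. Given the $M_i$ and distinct $j(i)$, these entries are independent and symmetric, with fourth moments at most $\E x^4$. By Lata\l a's theorem, $\norm{D}_{2\to2}\leq C\sqrt N$ with high probability.

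If $w\in K$, then $M_l|w_l|\leq1+|(Dw)_l|$ for every $l$. Therefore
$$
\norm{w}_2\leq\frac{C\sqrt N}{R}+\frac{C\sqrt N(\log N)^{1/p}}{R}\norm{w}_2 ,
$$
and the last coefficient is at most $1/2$ when $C_0$ is large.
\endproof

\noindent{\bf Proof of Theorem D.} Since $n^{2/p}\geq N^2/d\geq c_0NL$, Lemma \ref{lem:ball} applies. By Lata\l a's theorem, $\norm{A_S}_{2\to2}\leq C\sqrt N$ with high probability. For any $Y$ and $\lambda$, the vector $w=(Y-A\hat t_\lambda)/\lambda$ belongs to $K$, and $|\inr{a_j,w}|=1$ on the support of $\hat t_\lambda$. So the number of $j\in S$ in that support is at most
$$
\norm{A_S^\top w}_2^2\leq CN/\rho^2\leq CN^2/n^{2/p}=Cd/\gamma .
$$
\endproof

\noindent{\bf Remark.} For the ensemble of \cite{LM14} with spikes of height $R$, and $S=\{1\}$, it is proved there that with probability at least $1/2$, $\norm{a_1}_2=\sqrt N$ and $\rho\geq R/\sqrt N-\sqrt N$ (before a common normalization). If $R>2N$, then $|\inr{a_1,w}|<1$ on $K$. On that event the first coordinate of $\hat t_\lambda$ vanishes for every $Y$ and every $\lambda$.

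\subsection*{The bias}

We show next that the ball of radius $\rho$ biases the LASSO as much as a tuning parameter of size $\sqrt N\rho$ would. Let $w_\lambda(y)$ be the metric projection of $y/\lambda$ onto $K$. To handle all $\lambda$ at once we need a maximal inequality.

\begin{Lemma}\label{lem:max}
Fix $K$, $y\in\R^N$ and $W>0$. If $V\in\R^N$ has independent, centred coordinates with $\norm{V_i}_{L_4}\leq b$, then
$$
\big\|\sup\{|\inr{V,w_\lambda(y)}|:\lambda>0,\ \norm{w_\lambda(y)}_2\leq W\}\big\|_{L_4}\leq CbW .
$$
\end{Lemma}

\proof
Let $\lambda>\lambda'$, $w=w_\lambda(y)$ and $w'=w_{\lambda'}(y)$. The variational inequalities for the two projections give
$$
\lambda'\inr{w',w'-w}\leq\inr{y,w'-w}\leq\lambda\inr{w,w'-w}.
$$
This rearranges to $(\lambda+\lambda')\norm{w'-w}_2^2\leq(\lambda-\lambda')(\norm{w'}_2^2-\norm{w}_2^2)$. In particular,
$$
\norm{w'-w}_2^2\leq\norm{w'}_2^2-\norm{w}_2^2 .
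$$
Split $[0,W^2]$ into $4^l$ equal intervals, and partition the index set according to the value of $\norm{w_\lambda(y)}_2^2$. These partitions are nested, and the cells of level $l$ have diameter at most $2^{-l}W$. Since $\norm{\inr{V,z}}_{L_4}\leq2b\norm{z}_2$ for every $z$, chaining bounds the $L_4$ norm of the supremum by $C\sum_{l\geq0}4^{l/4}\,b\,2^{-l}W\leq CbW$.
\endproof

\begin{Lemma}\label{lem:bias}
Let $C_0\sqrt N\leq\Lambda\leq N/\sqrt d$, where $C_0$ is a large constant. With high probability, $\norm{h}_2\geq c\Lambda\sqrt d/N$ for every $\lambda>0$ such that $\max\{\lambda,\sqrt N\rho\}\geq\Lambda$.
\end{Lemma}

\proof
By duality,
$$
U(y):=\min_{t\in\R^{S^c}}\Big(\frac{\norm{y-A_{S^c}t}_2^2}{2\lambda}+\norm{t}_1\Big)=\max_{w\in K}\Big(\inr{w,y}-\frac\lambda2\norm{w}_2^2\Big).
$$
So $U$ is convex and its gradient is $w_\lambda(y)$. Minimizing first over the coordinates outside $S$ shows that $h_S$ minimizes
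$$
F(g)=U(\xi-Ag)+\norm{t_0+g}_1
$$
among the vectors $g$ supported on $S$. We compare it with $g^*=-\alpha t_0/\sqrt d$, where $\alpha\in(0,1]$ is a number to be chosen. Put $\xi'=\xi-Ag^*=\xi+\alpha v$.

The key point is that $\xi'$ reveals little about $v$. Given $\xi'$ and $K$, the $v_i$ are independent. If $\xi_i'=y$, the conditional law of $v_i$ has density
$$
\psi(s)=\frac{\exp(\alpha sy-\alpha^2s^2/2)}{\E\exp(\alpha v_1y-\alpha^2v_1^2/2)}
$$
with respect to its original law. By Jensen's inequality the denominator is at least $e^{-1/2}$. Hence, when $\alpha|s|(1+|y|)\leq1$, we have $\psi(s)\leq e^{3/2}$ and $|\psi(s)-\psi(-s)|\leq4\alpha|sy|$. Let $\bar v_i=v_i\ind_{\{\alpha|v_i|(1+|\xi_i'|)\leq1\}}$. Since $v_i$ is symmetric and $\E v_i^4\leq3\E x^4$,
$$
\E(\bar v_i^4\,|\,\xi')\leq C\quad\mbox{and}\quad|\E(\bar v_i\,|\,\xi')|\leq2\alpha|\xi_i'| .
$$
If $\bar v_i\neq v_i$, then $\alpha|v_i|(2+|\xi_i|)>1$. Thus $\E(v_i-\bar v_i)^2\leq\alpha^2\E v_i^4\,\E(2+|\xi_i|)^2\leq C\alpha^2$. It follows that $V=\bar v-\E(\bar v\,|\,\xi')$ satisfies $\E\norm{v-V}_2^2\leq C\alpha^2N$.

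Choose $C_1\geq1$ so that $\norm{\xi}_2+\norm{v}_2\leq C_1\sqrt N$ with high probability, and let $W=C_1\sqrt N/\Lambda$. We always have $\norm{w_\lambda(y)}_2\leq\min\{\norm{y}_2/\lambda,1/\rho\}$. So for every $\lambda$ as in the statement, $w_\lambda(\xi)$ and $w_\lambda(\xi')$ have norm at most $W$.

Apply Lemma \ref{lem:max} to $V$ conditionally on $(\xi',K)$, and to each $a_j$, $j\in S$, conditionally on $(\xi,K)$. By Markov's inequality, with high probability, for all such $\lambda$,
$$
\inr{v,w_\lambda(\xi')}\leq C_2W(1+\alpha\sqrt N),\qquad\norm{A_S^\top w_\lambda(\xi)}_2\leq C_2W\sqrt d .
$$
Here $C_2\geq1$ does not depend on $\alpha$. Take $C_0\geq4C_1C_2$ and $\alpha=\Lambda\sqrt d/(4C_1C_2N)$. Both right-hand sides are then at most $\sqrt d/2$. By convexity of $U$,
\begin{align*}
F(g^*)-F(0)&\leq\alpha\inr{v,w_\lambda(\xi')}-\alpha\sqrt d\leq-\alpha\sqrt d/2,\\
F(h_S)-F(0)&\geq-\inr{w_\lambda(\xi),Ah_S}-\norm{h_S}_1\geq-2\sqrt d\norm{h_S}_2 .
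\end{align*}
Since $F(h_S)\leq F(g^*)$, we conclude that $\norm{h_S}_2\geq\alpha/4$.
\endproof

\subsection*{The estimation error}

It remains to rule out that the LASSO fits the noise cheaply, using many tiny coefficients. Stein's formula identifies the expected size of the support with $\E\inr{\xi,Ah}$ (see \cite{TT}, and \cite{BZ} for a second order version). We need a one-sided version that holds for all $\lambda$ at once. Let
$$
Q_\lambda=\inr{\xi,Ah}+\frac12\norm{Ah}_2^2,
$$
and write $r_\lambda$ for the residual.

\begin{Lemma}\label{lem:support}
Let $d\leq N\leq n\leq N^p$, with $N$ larger than a constant. With high probability, $\norm{\hat t_\lambda}_0\leq d+2Q_\lambda+C\log N$ for all $0<\lambda\leq N$.
\end{Lemma}

\proof
We use two known facts. Since the entries have a density, almost surely the LASSO has a unique solution for all $Y$ and $\lambda$, and the columns in its support are linearly independent \cite{Tib13}. Also, $r_\lambda/\lambda$ is the metric projection of $Y/\lambda$ onto $\{w:\norm{A^\top w}_\infty\leq1\}$, and for almost every $Y$ the derivative of $Y\mapsto A\hat t_\lambda$ is the orthogonal projection onto the span of those columns \cite{TT}.

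{\it A single $\lambda$.} Fix $A$ and $\lambda$, and let $\Phi(\xi)=\xi+Ah=2\xi-r_\lambda$. As $r_\lambda$ is a $1$-Lipschitz function of $\xi$, the map $\Phi$ is Lipschitz and injective. Its Jacobian is $2^{\norm{\hat t_\lambda}_0}$ almost everywhere, and $\norm{\Phi(\xi)}_2^2=\norm{\xi}_2^2+2Q_\lambda$. Changing variables in the gaussian integral gives $\E_\xi\,2^{\norm{\hat t_\lambda}_0}e^{-Q_\lambda}\leq1$. Hence
\begin{equation}\label{eq:jac}
P\big(\norm{\hat t_\lambda}_0\geq2Q_\lambda+2s\big)\leq e^{-s}\quad\mbox{for all }s>0 .
\end{equation}

{\it The range $\lambda\leq N^{-3}$.} For a fixed $w\neq0$, the density of $\inr{a_j,w}$ is at most $\kappa/\norm{w}_\infty\leq\kappa\sqrt N/\norm{w}_2$. So, with probability at least $1-2\kappa/\sqrt N$, each of $a_1,\ldots,a_N$ is at distance at least $N^{-2}$ from the span of the others. The matrix they form then has smallest singular value at least $N^{-5/2}$, and $\norm{r_\lambda}_2\leq N^3\lambda\leq1$. Therefore, with high probability, for all $\lambda$ in this range,
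$$
2Q_\lambda\geq2\big(\norm{\xi}_2^2-\norm{\xi}_2\big)\geq N\geq\norm{\hat t_\lambda}_0 .
$$

{\it The range $N^{-3}\leq\lambda\leq N$.} Put $H=N^p$ and $\nu=N^{-8p-5}$. With high probability, $Y$, $\xi$ and all the $a_j$ have Euclidean norm at most $H$; we work on this event. Let ${\cal G}$ be the set of $\mu\geq N^{-3}/2$ for which $1/\mu$ is an integer multiple of $\nu$. It has at most $2N^3/\nu$ elements. By \eqref{eq:jac}, with high probability $\norm{\hat t_\mu}_0\leq2Q_\mu+C\log N$ for all $\mu\in{\cal G}$.

Call $j\notin S$ {\it marginal} at $\mu$ if it is not in the support of $\hat t_\mu$ and
$$
1-H^2\nu\leq|\inr{a_j,r_\mu/\mu}|\leq1 .
$$
Suppose that two indices $j,j'$ are marginal at $\mu$. Then $r_\mu/\mu$ equals the corresponding vector $w'$ for the problem in which these two columns are deleted, and $\norm{w'}_2\geq1/(2H)$. The vectors $w'$, $a_j$ and $a_{j'}$ are independent. By the density bound, this event has probability at most $(4\kappa\sqrt NH^3\nu)^2$. Summing over $j$, $j'$ and $\mu$ gives at most $32\kappa^2/N$. So, with high probability, at most one index is marginal at each $\mu\in{\cal G}$.

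Given $\lambda$, choose $\mu\in{\cal G}$ with $0\leq1/\mu-1/\lambda\leq\nu$. Then $\norm{r_\lambda/\lambda-r_\mu/\mu}_2\leq H\nu$. Hence every index in the support of $\hat t_\lambda$ lies in $S$, lies in the support of $\hat t_\mu$, or is marginal at $\mu$. This gives $\norm{\hat t_\lambda}_0\leq d+\norm{\hat t_\mu}_0+1$. Finally, residuals have norm at most $\norm{Y}_2\leq H$, so $\norm{r_\lambda-r_\mu}_2\leq2NH\nu$ and $|Q_\lambda-Q_\mu|\leq6NH^2\nu\leq1$.
\endproof

\noindent{\bf Proof of Theorem C, part 2.} Let
$$
\Lambda=\max\big\{n^{1/p},(N^3n/d)^{1/(p+4)}\big\}.
$$
Then $\cE/2\leq d\Lambda^2/N^2\leq\cE$, so it suffices to show that $\norm{h}_2\geq c\Lambda\sqrt d/N$ for all $\lambda>0$. The assumptions give $c_0NL/2\leq\Lambda^2\leq N^2/d$ and $n\leq N^p$.

If $\Lambda=n^{1/p}$, then $\sqrt N\rho\geq c\Lambda$ with high probability, by Lemma \ref{lem:ball}, and we may take $c\leq1$. Lemma \ref{lem:bias}, applied with $c\Lambda$, covers every $\lambda>0$.

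Assume now that $\Lambda=(N^3n/d)^{1/(p+4)}$. Then $n/d=\Lambda^{p+4}/N^3\geq N$, so $L\geq\log N$. Consequently,
$$
m:=\frac{Nn}{\Lambda^p}=\frac{d\Lambda^4}{N^2}\geq\frac{c_0^2}{4}\max\{d,\log N\},
$$
and the bound we are after reads $\norm{h}_2\geq c\sqrt m/\Lambda$. For $\lambda\geq\Lambda/2$ it follows from Lemma \ref{lem:bias}.

To treat smaller $\lambda$, split each $\xi_ix_{ij}$ according to whether its absolute value exceeds $\Lambda/(8q)$. Apply Lemma \ref{lem:tail} to the small parts, and bound the sum of the large parts in $L_2$. This gives
$$
\E\sum_{j=1}^n\big(|\inr{a_j,\xi}|-\Lambda\big)_+^2\leq Cd\Lambda^2+CnN\Lambda^{2-p}\leq Cm\Lambda^2 .
$$
Therefore, with high probability,
\begin{equation}\label{eq:corr}
\inr{\xi,At}\leq\Lambda\big(\sqrt{\norm{t}_0}+C\sqrt m\big)\norm{t}_2\quad\mbox{for all }t\in\R^n .
\end{equation}

Work on the event on which \eqref{eq:corr} and the conclusions of Lemmas \ref{lem:fit} and \ref{lem:support} hold. Let $\lambda\leq\Lambda/2$, so that $\norm{Ah}_2^2\geq cm$, and put $Z=\inr{\xi,Ah}$.

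If $Z\leq\norm{Ah}_2^2/2$, then \eqref{eq:basic} gives
$$
\norm{h}_2\geq\frac{cm}{\Lambda\sqrt d}\geq\frac{c\sqrt m}{\Lambda}.
$$
Otherwise, $Z\geq cm/2$ and $Q_\lambda\leq2Z$. By Lemma \ref{lem:support},
$$
\norm{h}_0\leq2d+4Z+C\log N\leq CZ .
$$
Now \eqref{eq:corr} yields $Z\leq C\Lambda\sqrt Z\norm{h}_2$, and so $\norm{h}_2\geq c\sqrt Z/\Lambda\geq c\sqrt m/\Lambda$.
\endproof

\end{document}
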